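# Preselection Bandits beyond Plackett-Luce

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the preselection bandit problem, a learner offers $l$ of $n$ arms to a noisy selector and earns the unobserved utility of the arm that is picked. Existing regret guarantees assume Plackett-Luce choices. We show that the same rate in $n$ and the horizon $T$ holds for *every* selector with i.i.d. errors from a known log-concave density. For noise scale $\sigma$, our algorithm has regret $\tilde O(\sigma\sqrt{nT})$, plus a term that is polylogarithmic in $T$. The constants are universal, and we need neither smooth noise nor a lower bound on choice probabilities. For fixed $l$, the rate is optimal for each such noise law. Neither hypothesis on the errors can be dropped. Without log-concavity, regret can be linear. If a Plackett-Luce selector evaluates just one arm without error, regret can be of order $T^{2/3}$ with only $O(\log T)$ arms.

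## 1 Introduction

The Preselection Bandit (Pre-Bandit) problem of Bengs and Hüllermeier (2020) is a variant of preference-based bandits in which the learner does not make the final decision. It offers a shortlist, and an imperfect selector picks one arm from it. The learner sees the pick and is judged by its latent utility. Since a mediocre arm can distract the selector more than a poor one, the best shortlist need not consist of the best arms.

Bengs and Hüllermeier analyze the Plackett-Luce (PL) model, and the first question they leave open is how far this assumption can be relaxed. The question matters for their applications. For instance, a selector that compares algorithms by estimated performance is more naturally modeled with Gaussian errors than with the Gumbel errors behind PL.

Outside PL, the ratio of two choice probabilities depends on every other arm offered, so pairwise win counts no longer estimate relative scores. Predicting choices is not enough either, because the rewards must be inferred from them. We prove the following for shortlists of fixed size.

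| Errors of the selector (law known) | Worst-case regret |
|---|---|
| i.i.d., any log-concave density | $\tilde O(\sigma\sqrt{nT}+\sigma nl^5+n)$ |
| independent, centered, log-concave | can be $\Omega(T^{2/3})$ with $n=O(\log T)$ |
| i.i.d., bounded density | can be $\Omega(T)$ with $n=3$ |

The first row is the main result. It covers Gaussian, Gumbel, logistic, Laplace, exponential and uniform errors with one constant.

The idea is to describe each arm by the logarithm of its chance of beating the best arm in a duel. In these coordinates, all log-concave models share two properties of PL up to logarithmic factors. An arm picked $N$ times is located to within $N^{-1/2}$, once $N$ exceeds a threshold. The value of a shortlist depends on an arm at a rate bounded by $\sigma$ times that arm's choice probability.

Section 2 reviews related work, and Section 3 fixes the model. Section 4 defines regret and states the lower bounds. Section 5 presents the estimator, the algorithm and the main theorem, and Section 6 concludes. All proofs are in the supplementary material.

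## 2 Related Work

For PL, Bengs and Hüllermeier (2020) give a lower bound of order $\sqrt{nT}$ and an upper bound of order $\sqrt{nT\log T}$. The latter carries a negative power of the smallest admissible PL weight $\theta_{\min}$. El Mesaoudi-Paul et al. (2020) add contexts, still under PL. The MNL-bandit (Agrawal et al., 2019) uses the same choice model with known revenues. From it we borrow the idea of offering an optimistic subset for a whole epoch.

The closest work beyond PL is by Saha and Gopalan (2020), who identify a nearly best arm in random utility models. They use knockout tournaments and an "advantage ratio", which they bound for several noise laws. The first stage of our algorithm adapts their method. Alovisetti et al. (2026) learn rankings under log-concave noise. Neither a best arm nor a ranking determines an optimal preselection, which depends on the sizes of the utility gaps.

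Our estimator is the classical inversion of choice probabilities (Hotz and Miller, 1993; Berry, 1994), whose local stability is studied in arXiv:2612.24629. Vojnović and Yun (2017) bound the mean squared estimation error in such models, with constants depending on the noise and the score range. Hendrickx et al. (2019) relate Bradley-Terry estimation errors to effective resistances. We also use resistances, to obtain entrywise bounds that are uniform over noise laws and scores.

The mechanism behind our $T^{2/3}$ bound is familiar from partial monitoring (Bartók et al., 2014): two good actions can be compared only by playing a bad one.

## 3 Preliminaries

### 3.1 Basic Setting and Notation

Throughout, $2\le l\le n\le T$ and $\lambda=4\log T$. A *preselection* is an $l$-subset of $[n]$. We write $\lesssim$ for an inequality up to a universal constant.

The arms have unknown *scores* $x\in\mathbb R^n$ with $\max_i x_i=0$. The *utility* of arm $i$ is $v_i=\rho(x_i)$, where $\rho:(-\infty,0]\to[0,1]$ is known, nondecreasing and $\sigma$-Lipschitz.

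### 3.2 Log-Concave Random Utility Models

Offered $S$, the selector picks $\arg\max_{i\in S}(x_i+\varepsilon_i)$, with fresh errors in each round. Unless stated otherwise, the errors are i.i.d. with a known log-concave density $f$. We choose the unit of the scores so that $\sup f=1$. Let $F$ be the distribution function and $\bar F=1-F$. Arm $i$ wins with probability

$$p_i(x)=\int f(t-x_i)\prod_{j\in S\setminus\{i\}}F(t-x_j)\,dt .$$

Let $H(s)=\mathbb P(\varepsilon_1-\varepsilon_2\le s)$, so that $H(x_i)$ is the probability that $i$ beats a best arm in a duel.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $F$, $\bar F$, $H$, $H'$ and every $p_i$ are log-concave. In particular, $f/F$ is nonincreasing and $f/\bar F$ is nondecreasing.

### 3.3 Degree of Preciseness

With this normalization, $\sigma$ is the noise scale in units of utility. Gaussian errors of standard deviation $s$, added to utilities in $[0,1]$, correspond to $\rho(x)=(1+\sigma x)_+$ with $\sigma=\sqrt{2\pi}\,s$.

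The model of Bengs and Hüllermeier has $p_i\propto v_i^\gamma$ for a known preciseness $\gamma$. It corresponds to standard Gumbel errors divided by $e$, with $\rho(x)=\exp(ex/\gamma)$ and $\sigma=e/\gamma$.

## 4 The Pre-Bandit Problem

### 4.1 Regret Definition

In round $t$, the learner offers a preselection $S_t$ and observes only the winner. Following Bengs and Hüllermeier, we set

$$U(S;x)=\sum_{i\in S}\rho(x_i)p_i(x),\qquad \mathcal R(T)=\sum_{t=1}^T\Big(\max_S U(S;x)-U(S_t;x)\Big).$$

### 4.2 Most Preferred Subsets

Raising a score can lower $U$. Raising it all the way to the top cannot, so an optimistic learner can keep every plausible best arm on offer.

**Proposition 4.1.** *Let $|A|\le l$, and let $x^A$ be $x$ with the coordinates in $A$ set to $0$. Then $\max_{S\supseteq A}U(S;x^A)\ge\max_S U(S;x)$.*

### 4.3 Lower Bounds

**Theorem 4.2.** *Let $f$ be any log-concave density with $\sup f=1$, and let $\rho(x)=(1+\sigma x)_+$. If $n\ge4l$ and $T\ge\max\{1,\sigma^2\}n$, then every algorithm satisfies*

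$$\sup_x\mathbb E\,\mathcal R(T)\ge\frac{\sigma\sqrt{nT}}{16\,l^2}.$$

*Remark 1.* For PL with $l\le n/4$, Bengs and Hüllermeier (2020, Theorem 4.1) give a worst-case lower bound of order $\min\{1,1/\gamma\}\sqrt{nT}$. Over the whole class, the rate therefore cannot decrease with $l$.

**Theorem 4.3.** *Let $\rho(x)=(1+x)_+$, and let the noise law be known to the learner.*

*(i) For large $T$, put $l=\lceil8\log T\rceil+1$ and $n=2l-1$. Let one arm have no error and all others have independent centered standard Gumbel errors. Then every algorithm has $\sup_x\mathbb E\,\mathcal R(T)\gtrsim T^{2/3}$.*

*(ii) For $n=3$ and $l=2$, there are i.i.d. errors with a bounded, compactly supported density for which every algorithm has $\sup_x\mathbb E\,\mathcal R(T)\ge T/120$.*

*Remark 2.* If the exceptional arm in (i) were as noisy as the others, regret $\tilde O(\sqrt T)$ would be attainable. A more accurate selector can thus make learning polynomially harder.

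## 5 Algorithm

From here on, and in Supplements B and C, we assume that $f$ is smooth and positive. This loses nothing. Convolving $f$ with a sufficiently narrow Gaussian preserves log-concavity, and the two versions of all $lT$ errors can be coupled to agree with probability $1-1/T$. The expected regret of any algorithm then changes by at most $3$. Renormalizing the density at most doubles $\sigma$, and none of our constants depends on $f$.

### 5.1 Estimation of Duel Scores

The *duel score* of arm $i$ is

$$z_i=\log\big(2H(x_i)\big).$$

This is an increasing bijection of $(-\infty,0]$, and we write $p_i(z)$ and $U(S;z)$ accordingly.

Suppose $S$ is offered $m$ times and arm $j$ wins $N_j$ times. Choose $\hat x\in\mathbb R^S$ with

$$p_j(\hat x)=\hat p_j:=\frac{N_j+1}{m+l}\quad(j\in S),\qquad \max_j\hat x_j=0,$$

and let $\hat z$ be its vector of duel scores. A solution exists because the convex function $y\mapsto\mathbb E\max_j(y_j+\varepsilon_j)-\hat p^\top y$ is coercive modulo constants and has gradient $p(y)-\hat p$.

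For a sufficiently large universal constant $c_0\ge1$, put

$$a=c_0\lambda^3,\qquad N_0=64\,l^2a,\qquad B=10\,l^2N_0 .$$

**Theorem 5.1.** *Fix $S$ and $m\le T$. With probability at least $1-4lT^{-4}$,*

$$\big|\sqrt{N_j}-\sqrt{mp_j}\big|\le2\sqrt\lambda\quad\text{for all }j\in S,\tag{1}$$

*and, if $S$ contains a best arm,*

$$|\hat z_i-z_i|\le\sqrt{a/N_i}\quad\text{for all }i\in S\text{ with }N_i\ge N_0.\tag{2}$$

The accuracy for arm $i$ depends only on its own count, even if other arms in $S$ have never won.

### 5.2 The Race-then-Invert Algorithm

The algorithm maintains a set $A$ of plausible best arms, initially $[n]$. Stage 1 shrinks $A$ until it fits into a preselection. Stage 2 always offers all of $A$, so that (2) applies.

**Stage 1.** While $|A|>l$, run phases $k=1,2,\dots$. In phase $k$, a *test* offers an $l$-subset of $A$ for $\lceil1024\,l\lambda4^k\rceil$ rounds. Arm $i$ *passes* the test if $\sqrt{N_i}\ge\max_j\sqrt{N_j}-4\sqrt\lambda$.

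1. Run a knockout tournament on $A$. At each level, split the remaining arms into groups of size $l$, padding the last group from $A$. Test each group and advance its most frequent winner, until one champion remains.
2. Cover $A$ by at most $\lceil n/(l-1)\rceil$ tests that all contain the champion. Afterwards, remove from $A$ every arm that failed one of these tests.

**Stage 2.** Each arm has an interval $I_i$ for $z_i$, with right endpoint $\beta_i$, and a stored count $M_i$. Initially $I_i=(-\infty,0]$ and $M_i=0$. An arm is *resolved* if $M_i>0$, and then $\omega_i=2\sqrt{a/M_i}$. Repeat the following epoch.

1. Choose $S\supseteq A$ and $z'\in\prod_iI_i$ with $z'_i=0$ on $A$, maximizing $U(S;z')$ to within $1/T$.
2. Offer $S$ repeatedly. After $m$ rounds, compute $N_j$ and $\hat z$ from this epoch alone. Put $D=\{j:N_j\ge N_0\}$, and for $j\in D$ put
$$J_j=\Big[\hat z_j-\sqrt{a/N_j},\ \min\big\{0,\hat z_j+\sqrt{a/N_j}\big\}\Big].$$
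   - Arm $i$ is *refinable* if $N_i\ge\max\{N_0,2M_i\}$. Let $k_m$ be the number of such arms.
   - An unresolved arm $i\in S\setminus D$ is *cuttable* if $mq_i>2lN_0$. Here $q_i$ is its winning probability in $D\cup\{i\}$ when it has duel score $\beta_i-1/l$ and each $j\in D$ is at the right endpoint of $J_j$.
3. End the epoch as soon as some arm is refinable or cuttable and
$$Y_m:=\sum_{i\in S\text{ resolved}}N_i\,\omega_i\le10\sqrt{a\lambda mk_m}+B.\tag{3}$$
4. For refinable arms, set $I_i\leftarrow J_i$ and $M_i\leftarrow N_i$. For cuttable arms, lower $\beta_i$ by $1/l$. Remove from $A$ all arms with $0\notin I_i$.

If a step is infeasible, the algorithm continues arbitrarily. Cuts handle arms that win too rarely to be estimated. Condition (3) prolongs an epoch until enough arms improve to pay for it, which keeps $l$ out of the leading term.

**Theorem 5.2.** *There is a universal constant $C$ such that, for every log-concave $f$, every $\rho$ as in Section 3, and every score vector, Race-then-Invert satisfies*

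$$\mathbb E\,\mathcal R(T)\le C\log^7(T)\,\big(\sigma\sqrt{nT}+\sigma nl^5+n\big).$$

*Remark 3.* For PL, this bound has no dependence on $\theta_{\min}$, at the price of further logarithms and the additive terms.

## 6 Conclusion

The $\sqrt{nT}$ rate for preselection does not depend on the independence from irrelevant alternatives that characterizes PL. It holds uniformly for i.i.d. log-concave errors, and it can fail when the errors are not identically distributed or not log-concave.

Our guarantee is statistical. The optimistic step searches over preselections and scores, and we do not give a polynomial-time implementation. We also do not claim that the term $nl^5$ or the power of the logarithm is optimal. Finally, it is open whether $\mathrm{poly}(n)\,T^{2/3}$ is attainable for all independent centered log-concave errors.

---

# Supplementary Material

## A Proofs of the results in Section 4

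We use standard facts on the Kullback-Leibler divergence (Lattimore and Szepesvári, 2020, Chapters 14–15). The divergence between two laws of the history is the expected sum of the one-round divergences. Moreover, $\mathrm{KL}(P,Q)\le\sum_j(P_j-Q_j)^2/Q_j$, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$, and $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$.

*Proof of Proposition 4.1.* Let $S^*$ be optimal for $x$. Form $S$ by adding $A\setminus S^*$ and deleting equally many lowest-scored arms of $S^*\setminus A$. Use the same errors for both sets, and let $i$ win in $S^*$ under $x$.

If $i$ was deleted, every arm of $S$ has $x^A$-score at least $x_i$. Otherwise, the winner in $S$ under $x^A$ is $i$ or an arm of $A$. In both cases the winner's utility does not fall. ∎

*Proof of Theorem 4.2.* Under $x=0$, some arm $i$ is offered at most $lT/n\le T/4$ times in expectation. Consider the alternative in which all other arms have score $-\delta$, where $\delta=\sqrt{n/T}/(8l)$.

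The choice laws differ only on preselections containing $i$. There, $1/l\le p_i\le1/l+\delta$ under the alternative, because $f\le1$, and the other arms are symmetric. The one-round divergence is therefore at most $\delta^2/(p_i(1-p_i))\le4l\delta^2$. The total is at most $4l^2\delta^2T/n=1/16$.

The total variation distance is thus below $1/4$, so under the alternative $i$ is absent in at least $T/2$ rounds in expectation. Since $\sigma\delta\le1$, each such round costs at least $\sigma\delta/l$. ∎

*Proof of Theorem 4.3 (i).* Give the error-free arm score $0$. For any other arm, $\mathbb P(x_i+\varepsilon_i\le t)=\exp(-\theta_ie^{-t})$ with weight $\theta_i=e^{x_i-\kappa}$, where $\kappa$ is Euler's constant.

Take $l-1$ *poor* arms of weight $(\log2)/(l-1)$. Take $l-1$ *medium* arms of score $-1/2\pm\delta$, where $\delta=T^{-1/3}$ and the common sign defines two instances. For large $T$, poor arms have utility $0$ and medium arms have weight in $[0.3,0.4]$.

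For a preselection, let $\alpha$ and $\beta$ be the total weights of its poor and medium arms. The error-free arm wins with probability $P_0=e^{-\alpha-\beta}$ if it is offered, and otherwise we set $P_0=0$. The poor and medium groups win with probabilities

$$P_1=(1-P_0)\frac{\alpha}{\alpha+\beta},\qquad P_2=(1-P_0)\frac{\beta}{\alpha+\beta},$$

and $U=\frac12+\frac12(P_0-P_1)\pm\delta P_2$.

Let $S_1$ consist of the error-free arm and all poor arms. It has $U=1/2$. Let $S_2$ consist of the error-free arm and all medium arms. It has $P_0\le T^{-2}$ and $0\le U-(1/2\pm\delta)\le T^{-2}$.

Every other preselection contains arms of both groups and satisfies

$$P_1\gtrsim l^{-2},\qquad P_0\le e^{-\beta/4}P_1.\tag{4}$$

The first bound is immediate. For the second, we may assume that the error-free arm is offered with $k\in[1,l-2]$ medium arms. Since $(e^s-1)e^{-s/2}/s$ increases for $s>0$,

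$$\frac{P_1}{P_0}=\alpha\,\frac{e^{\alpha+\beta}-1}{\alpha+\beta}\ge(e^\alpha-1)e^{\beta/2}\ge e^{\beta/4}\Big[\big(2^{1-k/(l-1)}-1\big)e^{0.075k}\Big].$$

The bracket is log-concave in $k$ and, for large $l$, exceeds $1$ at both endpoints. This proves (4).

In the plus instance, a mixed preselection has regret at least $(P_1-P_0)/2\gtrsim P_1$, which exceeds $\delta$ for large $T$. So every preselection other than $S_2$ costs at least $\delta$. In the minus instance, $S_2$ costs at least $\delta/2$.

We now bound the divergence. It is zero on $S_1$, and on every other preselection $P_2\gtrsim1$. Switching instances changes $P_0$ by a factor of at most $e^{2\delta\beta}$, where $\delta\beta\to0$, and $P_1$ by a factor of at most $e^{2\delta}$. Within a group, the winner is uniform in both instances. Hence the one-round divergence is $\lesssim\delta^2(\beta^2P_0+P_1)$.

This is $\lesssim\delta^2/T$ on $S_2$, and $\lesssim\delta^2P_1$ on mixed preselections by (4). The total divergence is therefore $\lesssim\delta^2(\mathbb E_+\mathcal R(T)+1)$.

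Either $\mathbb E_+\mathcal R(T)>T^{2/3}$, or this divergence is bounded by a constant. In the second case, let $E$ be the event that $S_2$ is offered at most $T/2$ times. Then

$$\mathbb E_+\mathcal R(T)+\mathbb E_-\mathcal R(T)\ge\frac{\delta T}4\big(\mathbb P_+(E)+\mathbb P_-(E^c)\big)\gtrsim T^{2/3}.\qquad∎$$

*Proof of Theorem 4.3 (ii).* Let the errors be uniform on $\{0,\frac12,1\}+[0,0.01]$. The lower arm of a pair wins with probability $1/3$ for every gap in $(0.01,0.49)$, and with probability $1/9$ for every gap in $(0.51,0.99)$. The score vectors $(0,-0.25,-0.9)$ and $(0,-0.35,-0.9)$ therefore generate identically distributed observations.

The loss $1-U$ of $\{1,3\}$ is $1/10$ in both instances. That of $\{1,2\}$ is $1/12$ in the first and $7/60$ in the second, and that of $\{2,3\}$ is at least $1/4$. So the two regrets of any preselection sum to at least $1/60$. ∎

## B Proof of Theorem 5.1

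### B.1 Notation and relevant terms

Fix $S$ and $o\in S$. A score vector is *anchored* if $x\le0$ and $x_o=0$. Put $h=H'/H$ and $h_i=h(x_i)$. For $i\ne j$, let

$$w_{ij}=-\frac{\partial p_i}{\partial x_j}=\int f(t-x_i)f(t-x_j)\prod_{k\ne i,j}F(t-x_k)\,dt>0 .$$

By shift invariance, the Jacobian of $p$ is the graph Laplacian $L$ given by $(L\phi)_i=\sum_{j\ne i}w_{ij}(\phi_i-\phi_j)$. We write $\mathrm{Var}_p(\phi)$ for the variance of $\phi_I$, where $I\sim p$ is the winner.

We use two inequalities from Boucheron et al. (2013).

- **Efron-Stein.** The variance of a function of independent variables is at most the sum of its expected conditional variances, each taken given all variables but one.
- **Bernstein.** A mean of $m$ i.i.d. variables in $[0,R]$ with variance $V$ is within $\sqrt{2V\lambda/m}+R\lambda/m$ of its expectation, except with probability $2e^{-\lambda}$.

### B.2 Outline of the proof

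The first two lemmas compare a preselection with duels against the best arm.

**Lemma B.1.** *On $(-\infty,0]$, the function $H$ is convex, $h$ is nonincreasing, $h\ge1$, and $2H(s)\le e^s$. Moreover, $H(s)h(s)^2\le8H(s')h(s')^2$ for $s\le s'\le0$.*

**Lemma B.2.** *Let $x$ be anchored.*

*(a) $w_{ij}\le\min\{h_ip_i,h_jp_j\}$.*

*(b) If $x_i\le x_j$, then $p_i/p_j\le H(x_i)/H(x_j)$. Hence $p_i\le p_j$ and $p_ih_i^2\le8p_jh_j^2$.*

*(c) For $i\ne o$, we have $h_ip_i\le4(p_i+w_{io})\log(1/p_i)$.*

*(d) $\mathrm{Var}_p(\phi)\le2\phi^\top L\phi$ for all $\phi\in\mathbb R^S$.*

The next lemma controls the inverse of $L$, and the last one bounds the error of linearization without any bound on second derivatives.

**Lemma B.3.** *Let $x$ be anchored, $i\ne o$ and $p_i\ge1/T$. Let $\phi^i$ solve $L\phi^i=e_i-e_o$ with $\phi^i_o=0$. Then*

$$0\le\phi^i_j\lesssim\frac{\lambda}{p_ih_i}\quad\text{for all }j,\qquad \mathrm{Var}_p(\phi^i)\lesssim\frac{\lambda^2}{p_ih_i^2}.$$

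**Lemma B.4.** *For all $d\in\mathbb R^S$, we have $\|p(x+d)-p(x)-Ld\|_1\le2\,\mathrm{KL}(p(x),p(x+d))$.*

**Conclusion: Proof of Theorem 5.1.** Apply Bernstein's inequality to each count. If $S$ contains a best arm $o$, also apply it to $\phi^i_I$ for each $i\ne o$ with $p_i\ge1/T$. The total failure probability is at most $4le^{-\lambda}$.

The bound $|N_j-mp_j|\le\sqrt{2mp_j\lambda}+\lambda$ implies (1). In turn, (1) gives

$$N_j\le2mp_j+8\lambda,\qquad mp_j\le2N_j+8\lambda,\tag{5}$$

and, since $N_0\ge256\lambda$,

$$N_j\ge N_0\ \Rightarrow\ \tfrac34N_j\le mp_j\le\tfrac43N_j,\qquad N_j<N_0\ \Rightarrow\ mp_j\le2N_0.\tag{6}$$

For (2), we may assume $m\ge N_0\ge l$. By (1) and (5), $(N_j-mp_j)^2\lesssim\lambda^2(N_j+1)$ and $(lp_j)^2\lesssim\lambda lp_j(N_j+1)$. Thus

$$\mathrm{KL}(p,\hat p)\le\frac1{m+l}\sum_j\frac{(N_j-mp_j+1-lp_j)^2}{N_j+1}\lesssim\frac{l\lambda^2}m .$$

Put $d=\hat x-\hat x_o\mathbf 1-x$, so that $d_o=0$ and $p(x+d)=\hat p$. Lemma B.4 and $\|\hat p-N/m\|_1\le2l/m$ give $\|Ld-(N/m-p)\|_1\lesssim l\lambda^2/m$.

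Let $N_i\ge N_0$. Then $mp_i\ge l^2\lambda^3$ by (6), and in particular $p_i\ge1/T$. For $i\ne o$ we have $d_i=(\phi^i)^\top Ld$, so Lemma B.3 and Bernstein's inequality yield

$$h_i|d_i|\lesssim\frac{\lambda^{3/2}}{\sqrt{mp_i}}+\frac{l\lambda^3}{mp_i}\lesssim\frac{\lambda^{3/2}}{\sqrt{mp_i}}.\tag{7}$$

This also holds for $i=o$.

Since $\hat x_i-x_i=d_i+\hat x_o$, it remains to bound $\hat x_o$. Choose $j$ with $\hat x_j=0$. It has the largest count, so (7) applies to it, and

$$0\le-\hat x_o=d_j+x_j\le d_j .$$

Moreover, $p_ih_i^2\le8p_jh_j^2$. This is Lemma B.2(b) if $x_i\le x_j$. Otherwise, it follows from $h_j\ge h_i$, $N_j\ge N_i$ and (6).

Consequently, $u=h_i(\hat x_i-x_i)$ satisfies $|u|\lesssim\lambda^{3/2}/\sqrt{N_i}$, with a constant independent of $c_0$. For large $c_0$, we get $|u|\le\frac12\sqrt{a/N_i}\le\frac12$. Convexity and log-concavity of $H$ give $\log(1+u)\le\hat z_i-z_i\le u$, which proves (2). ∎

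### B.3 Proofs of the core lemmas

Translate the errors so that $f(0)=1$.

*Proof of Lemma B.1.* The density $H'$ is even and log-concave, so it is nondecreasing on $(-\infty,0]$. Log-concavity of $H$ makes $h$ nonincreasing.

For $t,c\ge0$, log-concavity gives $f(t)\ge f(t+c)/f(c)\ge\bar F(t+c)/\bar F(c)$. Hence

$$\tfrac12\bar F(c)\le\int_0^\infty f(t)f(t+c)\,dt\le\bar F(c),$$

and the mirror statement holds for the left tail. Define

$$g(s)=\int f(\min\{t+s,0\})\,f(\max\{t,0\})\,dt,\qquad G(s)=\int_{-\infty}^sg .$$

For $s\le0$, compare $g(s)$ with $H'(s)=\int f(t+s)f(t)\,dt$ by splitting at $t=0$ and $t=-s$. The middle parts agree, and the outer parts are covered by the tail bounds. Therefore

$$g/2\le H'\le g,\qquad G/2\le H\le G\qquad\text{on }(-\infty,0].\tag{8}$$

As $g(0)=1$ and $H(0)=1/2$, we get $h\ge h(0)\ge1$, and then $2H(s)\le e^s$.

By unimodality, there are independent variables $\xi,\eta$ with $\mathbb P(\xi\le t)=f(\min\{t,0\})$ and $\mathbb P(\eta\ge t)=f(\max\{t,0\})$. Then

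$$g(s)=\mathbb E(s+\eta-\xi)_+,\qquad G(s)=\tfrac12\mathbb E(s+\eta-\xi)_+^2 .$$

So $\sqrt G$ is nondecreasing, and it is convex by Minkowski's inequality. Thus $g^2/G$ is nondecreasing, and (8) gives the last claim. ∎

*Proof of Lemma B.2.* Given that $i$ wins, $X=x_i+\varepsilon_i$ has density proportional to $f(t-x_i)\prod_{k\ne i}F(t-x_k)$. Each factor $F(t-x_k)$ is nondecreasing. Hence $X$ is stochastically at least as large in $S$ as in any pair $\{i,j\}\subseteq S$.

(a) We have $w_{ij}/p_i=\mathbb E[(f/F)(X-x_j)]$, and $f/F$ is nonincreasing. So this is at most its value in the pair $\{i,j\}$, which is $h(x_i-x_j)\le h_i$. Symmetry gives the other bound.

(b) We may assume $i\ne o$. We have $\partial\log p_i/\partial x_i=\mathbb E[-(\log f)'(X-x_i)]$, and $-(\log f)'$ is nondecreasing. So this is at least its value $h(x_i)$ in the pair $\{i,o\}$. Raising $x_i$ to $x_j$ therefore multiplies $p_i$ by at least $H(x_j)/H(x_i)$. Afterwards the two arms have equal probabilities, and $p_j$ has not increased. The consequences follow from Lemma B.1.

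(c) For $y\ge0$,

$$F(t)-F(t-y)\le2y\,(f(t)+F(t)).$$

If $F(t)\ge1/2$, this follows from $f\le1$. Otherwise it follows from $f(s)\le f(t)/\bar F(t)\le2f(t)$ for $s\le t$.

Now raise $x_o$ to $y=p_i/(4(p_i+w_{io}))$. By the displayed inequality, $i$ still wins with probability at least $p_i-2y(w_{io}+p_i)=p_i/2$. That probability is also at most $H(x_i-y)\le\frac12e^{-h_iy}$. Thus $h_iy\le\log(1/p_i)$.

(d) We have $f/F\ge1$ to the left of $0$ and $f/\bar F\ge1$ to the right, so $F\bar F\le f$. Condition on all errors except $\varepsilon_k$. Let $J$ be the winner among the other arms, and put $Z=x_J+\varepsilon_J$. The conditional variance of $\phi_I$ is

$$(F\bar F)(Z-x_k)\,(\phi_k-\phi_J)^2\le f(Z-x_k)\,(\phi_k-\phi_J)^2 .$$

The right side has expectation $\sum_{j\ne k}w_{jk}(\phi_k-\phi_j)^2$. Sum over $k$ and apply the Efron-Stein inequality. ∎

*Proof of Lemma B.3.* Define $\phi^j$ in the same way for every $j\ne o$, and let $R_j=\phi^j_j=(\phi^j)^\top L\phi^j$ be the effective resistance between $j$ and $o$. The maximum principle, the symmetry of $L$, and row $o$ of the defining equation give

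$$0\le\phi^j_k\le R_j,\qquad\phi^j_k=\phi^k_j,\qquad\sum_{k\ne o}w_{ko}\phi^j_k=1 .$$

In particular, $w_{jo}R_j\le1$. By Lemma B.2(b) and (d),

$$R_j^2\le(1/p_j+1/p_o)\,\mathrm{Var}_p(\phi^j)\le4R_j/p_j .$$

Hence $(p_j+w_{jo})R_j\le5$. Lemma B.2(c) now gives $R_j\le20\lambda/(p_jh_j)$ whenever $p_j\ge1/T$, which proves the first claim.

Write $\phi=\phi^i$ and $b=160\lambda/(p_ih_i^2)$. Then $\phi_j\le bh_j$ for all $j$. For $x_j\le x_i$, use $\phi_j\le R_i$ and $h_j\ge h_i$. For $x_j>x_i$ and $j\ne o$, use $\phi_j\le R_j$ and Lemma B.2(b).

Put $\tau=8\lambda b$ and $\psi=\min\{\phi,\tau\}$. Comparing edge by edge,

$$\mathrm{Var}_p(\psi)\le2\psi^\top L\psi\le2\psi^\top L\phi=2\psi_i\le2\tau .$$

If $\phi_j>\tau$, then $h_j>8\lambda$. If also $p_j\ge T^{-2}$, Lemma B.2(c) gives $p_jh_j\le8\lambda w_{jo}$, and so $p_j\phi_j^2\le\tau w_{jo}\phi_j$. These terms sum to at most $\tau$. The arms with $p_j<T^{-2}$ contribute at most $lT^{-2}R_i^2\le p_iR_i^2$ to $\sum_jp_j\phi_j^2$.

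Writing $\phi=\psi+(\phi-\tau)_+$, we obtain $\mathrm{Var}_p(\phi)\le6\tau+2p_iR_i^2$, as required. ∎

*Proof of Lemma B.4.* Put $p'=p(x+d)$ and $u_j=p_j\log(p'_j/p_j)$. Concavity of the logarithm gives $p'_j-p_j\ge u_j$. Concavity of $\log p_j$ gives $(Ld)_j\ge u_j$.

Both $p'-p$ and $Ld$ have coordinate sum zero, while $u$ has coordinate sum $-\mathrm{KL}(p,p')$. So each is at $\ell_1$-distance exactly $\mathrm{KL}(p,p')$ from $u$. ∎

## C Proof of Theorem 5.2

### C.1 Notation and relevant terms

Fix a best arm $o$. Given the past, a test or an epoch observes an initial segment of an i.i.d. sequence of winners. Let $\mathcal G$ be the event that the conclusions of Theorem 5.1 hold after every round of every test and epoch. A union bound over starting times and lengths gives $\mathbb P(\mathcal G^c)\le4lT^{-2}\le4/T$. On $\mathcal G$, we may use (5) and (6).

Let $z$ be the true vector of duel scores. Within an epoch with preselection $S$, let $\pi_i$ be the winning probability of $i$ when $z_i$ alone is replaced by $\beta_i$. Define

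$$W=\sum_{i\in S\text{ resolved}}p_i(z)\,\omega_i,\qquad\Pi=\sum_{i\in S\text{ unresolved}}\pi_i .$$

The interval of a resolved arm has length at most $\omega_i\le1/(4l)$.

Since $\partial/\partial z_j=h_j^{-1}\,\partial/\partial x_j$, Lemma B.2 gives, at every anchored vector and for $i\ne j$,

$$0\le\frac{\partial p_j}{\partial z_j}\le lp_j,\qquad\Big\|\frac{\partial p}{\partial z_j}\Big\|_1\le2lp_j,\qquad0\le-\frac{\partial p_i}{\partial z_j}\le\sqrt{8p_ip_j}.\tag{9}$$

For the last bound, use $w_{ij}/h_j\le p_j$ if $x_j\le x_i$, and $w_{ij}/h_j\le p_ih_i/h_j$ otherwise. Then apply Lemma B.2(b).

### C.2 Outline of the proof

The following four lemmas hold on $\mathcal G$.

**Lemma C.1.** *Stage 1 keeps $o$ in $A$ and incurs regret $\lesssim\lambda^2(n+\sigma\sqrt{nT})$.*

**Lemma C.2.** *Throughout Stage 2, $o\in A$ and $z_i\in I_i$ for all $i$. Each arm is refined at most $\lambda$ times and cut at most $l\lambda$ times.*

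**Lemma C.3.** *Each round of an epoch has regret $\lesssim\sigma\lambda^3(W+\Pi+1/T)+1/T$.*

**Lemma C.4.** *An epoch of length $m$ satisfies $m\Pi\le8mW+2B$. If it is completed, then $mW\le20\sqrt{a\lambda mk_m}+3B$. If it is interrupted by the horizon, then $mW\le5\sqrt{a\lambda lT}$.*

**Conclusion: Proof of Theorem 5.2.** The event $\mathcal G^c$ contributes at most $4$ to the expected regret. On $\mathcal G$, every completed epoch refines or cuts an arm. By Lemma C.2, there are $\lesssim nl\lambda$ epochs, and the final values $k_m$ of the completed ones sum to at most $n\lambda$. Lemma C.4 and the Cauchy-Schwarz inequality give

$$\sum_{\text{epochs}}m(W+\Pi)\lesssim\sqrt{a\lambda^2nT}+Bnl\lambda\lesssim\lambda^{5/2}\sqrt{nT}+\lambda^4nl^5 .$$

Insert this into Lemma C.3 and add the bound of Lemma C.1. ∎

### C.3 Proofs of the core lemmas

*Proof of Lemma C.1.* Consider a test in phase $k$, and let $j$ be a highest-scored arm in it. By shift invariance and Lemma B.2(b), $j$ has the largest winning probability, which is at least $1/l$. By (1), $j$ passes.

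For any passing arm $i$, (1) and Lemmas B.1 and B.2(b) give

$$e^{-(x_j-x_i)/2}\ge\sqrt{p_i/p_j}\ge1-8\sqrt{\lambda/(mp_j)}\ge1-2^{-k}/4,$$

so $x_j-x_i\le2^{-k}$.

Thus $o$ is never removed. The tournament has at most $\lceil\log_2n\rceil$ levels, and each lowers the best remaining score by at most $2^{-k}$. After the covering tests, every survivor therefore has score at least $-\lambda2^{-k}$.

Phase $k$ lasts $\lesssim n\lambda^24^k$ rounds. For $k\ge2$, each of them costs at most $\sigma\lambda2^{1-k}$. The regret is

$$\lesssim n\lambda^2+\sigma\lambda\sum_{k\ge2}2^{-k}\min\{T,n\lambda^24^k\}\lesssim\lambda^2(n+\sigma\sqrt{nT}).\qquad∎$$

*Proof of Lemma C.2.* We use induction over epochs. Since $o\in A\subseteq S$, (2) gives $z_j\in J_j$ for $j\in D$. So refinements are valid.

Suppose $i\notin D$ and $z_i\ge\beta_i-1/l$. Then $q_i$ is at most the true probability that $i$ beats all of $D$. On that event the winner lies outside $D$, so (6) gives

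$$mq_i\le\sum_{j\in S\setminus D}mp_j\le2lN_0 .$$

Thus cuts are valid too. In particular, $0\in I_o$, and $o$ stays in $A$.

Each refinement at least doubles $M_i$, so an arm has at most $\lambda$ of them. A cut requires $m>2lN_0$. Then $o\in D$ by (6), and the right endpoint of $J_o$ is $0$. Hence $1/T<q_i\le e^{\beta_i}$. As each cut lowers $\beta_i$ by $1/l$, an arm has at most $l\log T+1\le l\lambda$ cuts. ∎

*Proof of Lemma C.3.* By Lemma C.2, the true vector with its $A$-coordinates set to $0$ is feasible in step 1. By Proposition 4.1, the regret is at most $U(S;z')-U(S;z)+1/T$. All vectors below are anchored, because $z_o=z'_o=0$.

*Unresolved arms.* Let $z^0$ agree with $z'$ on unresolved arms and with $z$ elsewhere. Use the same errors for all vectors. Let $E$ be the event that some unresolved arm $i$ wins when it alone is raised from $z_i$ to $\beta_i$. Then $\mathbb P(E)\le\Pi$, and outside $E$ the same resolved arm wins under $z$ and $z^0$. In particular, $\|p(z^0)-p(z)\|_1\le2\Pi$.

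An arm of score $-s$ loses at most $\sigma s$ relative to $\rho(0)$, and it wins with probability at most $e^{-s}$. Splitting at $s=\lambda$, the expected loss on $E$ is at most $\sigma\lambda(\Pi+le^{-\lambda})$ under either vector. Therefore

$$|U(S;z^0)-U(S;z)|\le\sigma\lambda(\Pi+1/T).$$

*Resolved arms.* Let $z^s=(1-s)z^0+sz'$ for $s\in[0,1]$, and put

$$V=\max_s\sum_{i\in S\text{ resolved}}p_i(z^s)\,\omega_i .$$

By (9), $\|p(z^s)-p(z)\|_1\le2\Pi+2lV$. Since $\omega_i\le1/(4l)$, we get $V\le W+(2\Pi+2lV)/(4l)$, and so $V\le2W+\Pi$.

Finally, $p\log^3(4l/p)\lesssim\lambda^3(p+T^{-2})$ for $p\in(0,1]$. Lemma C.5 below thus gives $|U(S;z')-U(S;z^0)|\lesssim\sigma\lambda^3(V+1/T)$. ∎

*Proof of Lemma C.4.* By (5), at every time $m$ of the epoch,

$$Y_m\le2mW+2\lambda,\qquad mW\le2Y_m+2\lambda.\tag{10}$$

Together with (3), this proves the bound for completed epochs.

*Interrupted epoch.* Assume $W>0$. Sort the numbers $p_i/M_i$ of the resolved arms in $S$ as $y_1\ge y_2\ge\dots$, and choose $k$ maximizing $ky_k$. By Jensen's inequality,

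$$W^2\le\sum_ip_i\omega_i^2=4a\sum_jy_j\le4a\lambda ky_k .$$

So $m^*=\lceil5/y_k\rceil$ satisfies $m^*W^2\le24a\lambda k$. At time $m^*$, at least $k$ resolved arms have $m^*p_i\ge5M_i$, and they are refinable by (5). By (10), condition (3) holds as well. Hence $m\le m^*$, and $mW\le\sqrt{Tm^*W^2}\le5\sqrt{a\lambda lT}$.

*Progress of unresolved arms.* We claim that an unresolved arm $i$ is refinable or cuttable at any time $m$ with $m\pi_i\ge10lN_0$. Suppose it is not refinable, so that $i\notin D$. Since $m\ge10lN_0$, we have $o\in D$, and thus $i\ne o$.

Starting from $z$, set coordinate $i$ to $\beta_i-1/l$. By (9), now $mp_i\ge10lN_0/e>2N_0$. By (6), this change raised $z_i$, so it did not increase any other winning probability.

Next, raise all $j\in D$ along a straight line to the right endpoints of the $J_j$. Coordinate $j$ moves by at most $2\sqrt{a/N_j}\le1/(4l)$. By (9) and (6), $mp_j\le\frac43e^{1/4}N_j\le2N_j$ along this path. The last bound in (9) shows that $\sqrt{mp_i}$ falls by at most

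$$\sum_{j\in D}\sqrt{2\cdot2N_j}\cdot2\sqrt{a/N_j}\le4l\sqrt a=\tfrac12\sqrt{N_0}.$$

Deleting the arms outside $D\cup\{i\}$ can only help $i$. Therefore

$$\sqrt{mq_i}\ge\sqrt{10lN_0/e}-\tfrac12\sqrt{N_0}>\sqrt{2lN_0},$$

which proves the claim.

*The bound on $\Pi$.* Assume $\Pi>0$ and let $m^\circ=\lceil B/\Pi\rceil$. Since $\Pi\le l$, we have $m^\circ\Pi\le2B$, so we are done if the epoch has length at most $m^\circ$.

Otherwise, the claim provides a refinable or cuttable arm at time $m^\circ$, so (3) must have failed then. Thus $Y_{m^\circ}>B$, and (10) gives $m^\circ W\ge B/4\ge m^\circ\Pi/8$. Hence $\Pi\le8W$. ∎

### C.4 Technical result

By (9), the choice probabilities change with $z_i$ at rate at most $2lp_i$. For the expected utility, the factor $l$ can be replaced by logarithms.

**Lemma C.5.** *Along any segment $z^s$ of anchored vectors, for almost every $s$,*

$$\Big|\frac{d}{ds}U(S;z^s)\Big|\lesssim\sigma\sum_{i\in S}p_i\log^3(4l/p_i)\,\Big|\frac{dz^s_i}{ds}\Big| .$$

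*Proof.* The product rule and the Lipschitz property of $\rho$ bound the left side by

$$\sigma\sum_i\frac1{h_i}\Big(p_i+\sum_{j\ne i}w_{ij}|x_i-x_j|\Big)\Big|\frac{dz_i^s}{ds}\Big| .$$

Fix $i$, and put $\Lambda=\log(4l/p_i)$ and $g_j=x_j-x_i$. As $h_i\ge1$, it suffices to show that $\sum_{j\ne i}w_{ij}|g_j|\lesssim\Lambda^3h_ip_i$.

Let $r=1/(4\Lambda h_i)$, and let $q$ be the winning probability of $i$ after each $x_j$ is raised by $r|g_j|$. Concavity of $\log p_i$ gives

$$\frac1{p_i}\sum_{j\ne i}w_{ij}|g_j|\le\frac1r\log\frac{p_i}q .$$

It remains to prove that $\log(1/q)\lesssim\Lambda^2$.

Choose $t$ with $\bar F(t)=e^{-\Lambda}$. Distinguishing whether $\varepsilon_i>t$, we obtain

$$q\ge e^{-\Lambda}\prod_{j\ne i}F(t-g_j-r|g_j|),\qquad\prod_{j\ne i}F(t-g_j)\ge p_i-e^{-\Lambda}\ge e^{-\Lambda}.\tag{11}$$

We split the factors of the first product into three groups.

1. *Arms with $g_j\le0$.* Each factor is at least $F(t)$, so their product is at least $1-le^{-\Lambda}\ge3/4$.

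2. *Arms with $g_j>0$ and $F(t-g_j)\ge1/2$.* Log-concavity of $\bar F$ gives
$$\bar F(t-(1+r)g_j)\le\bar F(t-g_j)^{1+r}\,\bar F(t)^{-r}\le e^{1/4}\bar F(t-g_j)\le0.65 .$$
Since $1-y\ge e^{-2y}$ on $[0,0.65]$, each factor is at least $\exp(-3\bar F(t-g_j))\ge F(t-g_j)^3$. By (11), their product is at least $e^{-3\Lambda}$.

3. *Arms with $g_j>0$ and $F(t-g_j)<1/2$.* By (11), there are at most $2\Lambda$ of them. Since $p_i\le H(x_i)\le e^{x_i}$, we have $g_j\le|x_i|\le\Lambda$, and so $(1+r)g_j\le|x_i|+1/(4h_i)$. Convexity of $H$ gives $H(-(1+r)g_j)\ge\frac34H(x_i)\ge\frac34p_i$. As $H(-y)\le\bar F(t)+F(t-y)$ for every $y$, each factor is at least $p_i/2\ge e^{-\Lambda}$. Their product is at least $e^{-2\Lambda^2}$.

Altogether, $\log(1/q)\le1+4\Lambda+2\Lambda^2\lesssim\Lambda^2$. ∎
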